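# Bits, Rounds and Accuracy in Nash Equilibrium Approximation for Large-Scale Games without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a processing center can approximate an equilibrium of a static mean-field game when each of $n$ agents may send only $b$ bits, over $r$ rounds, about a private $m$-dimensional parameter. No contraction or monotonicity is assumed. The center knows the form of the utilities, and its computation and downlink are not charged. First, for continuous utilities that are Lipschitz in the mean action and the parameter, one bit per agent and $\lceil\sqrt{mn}\,\rceil$ rounds are shown to give an approximate Nash equilibrium with expected error $O((m/n)^{1/4}\sqrt{\log n})$, for actions in a unit ball of any dimension. Next, for Lipschitz best responses in fixed dimensions, the minimax residual of the mean-field equation is shown to be
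$$
(n2^b)^{-1/m}\min\{r,\sqrt n\}^{1/m-1/2},
$$
up to powers of $b+\log n$. This holds for $m\ge2$, $b\le n^{1/8}$, action dimension at least $64m$, and any fixed Lipschitz constant greater than one in the mean action. For $m=1$ the rate is $2^{-b}n^{-1/2}$.

## I. INTRODUCTION

The equilibria of a large heterogeneous game depend on parameters that are scattered over the population. A center that wishes to predict or coordinate play must collect them, and often it can obtain only a few bits from each agent. The basic question is how the attainable accuracy depends on the population, the bit budget and the amount of interaction.

When best responses are contractive, the equilibrium is unique and stable, so an error in the parameters causes a comparable error in the solution. Without contraction, equilibria may be numerous and unstable, and best response iterations need not find one. This paper determines the cost of equilibrium approximation in that case.

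### A. Related work

Nekouei, Alpcan and Nair [1] introduced the processing center model used here, with scalar actions, scalar parameters and contractive best responses. Their agents report quantized parameters once. For bounded parameters the resulting error bound is of order $2^{-b}$, whatever the population, and no converse is given. Equilibria of non-contractive aggregative games are computed from complete reports in [2], [3].

Finding a Brouwer fixed point takes a number of queries exponential in the dimension [4], [5], and its query complexity with a bounded number of rounds is studied in [6]. Strong communication lower bounds for approximate Nash equilibria appear in [7], [8]. In these works the unknown object is an entire map or payoff table. Here each agent holds only $m$ numbers.

Salehkaleybar, Sharifnassab and Golestani [9] found the one-round rate of distributed strongly convex optimization, up to logarithms, using a multi-resolution estimator. Dagan and Feldman [10] separated non-interactive from interactive learning under communication constraints.

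The closest method is due to Feldman [11], building on Hardt and Rothblum [12]. It solves a search problem for a hypothesized distribution and corrects the hypothesis by multiplicative weights. Lemma 2 below is a version of this method, and the exponent $1/4$ of Theorem 1 is the one that its query bound suggests. Equilibria of estimated models are also used in mean-field reinforcement learning [13]. To our knowledge, no earlier work gives matching bounds in bits, rounds and population for non-contractive parametrized games.

### B. Contributions

The main result, Theorem 2, is the trade-off stated in the abstract. Under its assumptions, and for fixed $b$ and $m\ge3$, it has three consequences.

- The optimal error is $n^{-1/m}$ with one round and $n^{-1/4-1/(2m)}$ with unlimited rounds, up to logarithms. Interaction therefore keeps the exponent above $1/4$ for every $m$.
- The optimal exponent is reached with $\sqrt n$ rounds, and reaching it requires $n^{1/2-o(1)}$ rounds.
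- The contraction assumption of [1] marks a true threshold. Below Lipschitz constant one, $O(\log n)$ rounds give the exponent $1/2$. Above it, no number of rounds does so in the worst case.

Theorem 1 complements this with a one-bit guarantee that needs neither concavity nor unique best responses, and whose constant is independent of all dimensions.

Section II gives the model. Section III treats one-bit protocols, and Section IV establishes the trade-off. Section V evaluates the exponents and Section VI concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

There are $n\ge2$ agents. Agent $i$ has a deterministic private parameter $\alpha_i\in[0,1]^m$ and chooses an action $x_i$ in a compact set $X\subset\mathbb R^d$. Its utility is $u(x_i,z_{i,n},\alpha_i)$, where
$$
z_{i,n}=\frac1{n-1}\sum_{j\ne i}x_j .
$$
The Euclidean and maximum norms are written $|\cdot|$ and $\|\cdot\|$. The empirical distribution of the parameters is $P_n$, and $Qf$ denotes the integral of $f$ with respect to $Q$.

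**Definition 1.** A *$(b,r)$-protocol* has at most $r$ rounds. In each round, the center uses the earlier replies and a random seed to assign each agent a message length, possibly zero, and a measurable quantizer with that output length. The agents return their quantized parameters simultaneously. No agent sends more than $b$ bits in total. At the end, the center announces a point $\hat z\in\operatorname{conv}X$, and agent $i$ plays an action determined by the seed, the transcript and $\alpha_i$.

The protocol may depend on $u$, and the agents follow it. Their private coins are treated as part of the seed. All expectations are over the seed unless stated otherwise.

Two classes of games are considered.

**Assumption A.** The set $X$ lies in the unit ball, $u$ is continuous on $X\times\operatorname{conv}X\times[0,1]^m$, and
$$
|u(x,z,\alpha)-u(x,z',\alpha')|\le|z-z'|+\|\alpha-\alpha'\|.
$$

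**Assumption B.** The action set is $X=[0,1]^d$, each $u(\cdot,z,\alpha)$ has a unique maximizer $\mathrm{Br}(z,\alpha)$, and
$$
|\mathrm{Br}(z,\alpha)-\mathrm{Br}(z',\alpha')|\le L|z-z'|+\|\alpha-\alpha'\|.
$$

The quality of the played profile is measured by its Nash gap,
$$
\mathrm{gap}=\max_i\Big[\max_{x\in X}u(x,z_{i,n},\alpha_i)-u(x_i,z_{i,n},\alpha_i)\Big].
$$
Under Assumption B, the quality of an announcement is measured by its residual in the mean-field equation,
$$
\mathrm{res}(z)=|P_n\mathrm{Br}(z,\cdot)-z|.
$$

**Remark 1.** If $L<1$, the residual is within constant factors of the distance to the unique solution, which is the criterion of [1]. For any $L$, the actions $x_i=\mathrm{Br}(\hat z,\alpha_i)$ satisfy
$$
|x_i-\mathrm{Br}(z_{i,n},\alpha_i)|\le L\big(\mathrm{res}(\hat z)+\sqrt d/n\big).
$$

## III. EQUILIBRIUM ANALYSIS WITH ONE BIT PER AGENT

The center does not need to learn $P_n$. It only needs a belief about $P_n$ that correctly predicts the mean action at the belief's own equilibrium. This section constructs such a belief by polling. Here $C$ denotes absolute constants.

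**Definition 2.** Let $1\le s\le n/2$. To conduct *$s$ polls*, the center draws $s$ disjoint groups of $\nu=\lfloor n/(2s)\rfloor$ agents uniformly at random. In round $t$ it selects a function $\phi_t:[0,1]^m\to[-1,1]$. Each member $i$ of group $t$ uses a fresh coin to return a sign with mean $\phi_t(\alpha_i)$. The average of these signs is $Y_t$.

The first lemma controls the bias caused by adaptive questions, using the description length argument of [14].

**Lemma 1.** Suppose that each $\phi_t$ depends only on $Y_1,\dots,Y_{t-1}$ and on auxiliary randomness independent of the groups and coins. Then
$$
\mathsf E(Y_t-P_n\phi_t)^2\le \frac{Cs\log n}{n}.
$$

*Proof:* See Appendix I.

**Lemma 2.** Let the parameters be quantized to a set $\Theta$ of $K$ points, and let $P$ be the resulting empirical distribution. Suppose that a measurable rule assigns to each distribution $Q$ on $\Theta$ a map $f_Q:\Theta\to\mathbb R^d$ with $|f_Q|\le1$. Then $s$ polls produce a distribution $\hat Q$ with
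$$
\mathsf E\,|(P-\hat Q)f_{\hat Q}|^2\le C\Big(\frac{\log K}{s}+\frac{s\log n}{n}\Big).
$$

*Proof:* See Appendix I.

Taking $f_Q$ to be the equilibrium behavior under the belief $Q$ gives the first theorem.

**Theorem 1.** Under Assumption A, for all $n\ge2$ and $d,m,r\ge1$, there is a $(1,r)$-protocol such that, for every parameter profile,
$$
\mathsf E\,\mathrm{gap}\le C\sqrt{\log n}\,\Big[\Big(\frac mr\Big)^{1/2}+\Big(\frac mn\Big)^{1/4}\Big].
$$

*Proof:* See Appendix II.

Thus a population of order $m/\varepsilon^4$, up to logarithms, suffices for an expected gap of $\varepsilon$ with one bit per agent. Finite action sets and non-concave utilities are included.

## IV. LIMITS OF APPROXIMATION AT THE PROCESSING CENTER

In this section $d$, $m$ and $L$ are fixed. The positive constants $c,C$, and the meaning of "large $n$", depend only on them.

**Definition 3.** The minimax residual is
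$$
\mathcal E(n,b,r)=\sup_u\ \inf_{(b,r)\text{-protocols}}\ \sup_{\alpha_1,\dots,\alpha_n}\mathsf E\,\mathrm{res}(\hat z),
$$
where $u$ ranges over the games satisfying Assumption B.

Put $\lambda=b+\log n$ and
$$
\rho=\begin{cases}2^{-b}n^{-1/2},&m=1,\\[2pt](n2^b)^{-1/m}\min\{r,\sqrt n\}^{1/m-1/2},&m\ge2.\end{cases}
$$

**Theorem 2.** Let $L>1$, and let $d\ge64m$ if $m\ge2$. For all large $n$, all $1\le b\le n^{1/8}$ and all $r\ge1$,
$$
c\,\lambda^{-3}\rho\ \le\ \mathcal E(n,b,r)\ \le\ C\lambda^2\rho .
$$

*Proof:* Combine Propositions 1, 2 and 3 below. ∎

### 1) A protocol that attains the rate

The protocol treats three ranges of parameter scales differently. Let $R\approx\min\{r,\sqrt n\}$.

- Every agent reports its coarse cell with at most $b-1$ bits, as in [1].
- About half of the agents spend their last bit on a random hash of a finer cell. This multi-resolution step, in the spirit of [9], [16], covers up to $n/R$ subcells per coarse cell.
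- The other agents spend their last bit on the polls of Lemma 2, applied only to the remaining fine detail.

The fine detail has amplitude $h\approx(R/(n2^b))^{1/m}$, and the polls reduce its effect to about $h/\sqrt R$. For $m\ge2$ this is $\rho$.

**Proposition 1.** For any $d,m,L$, all large $n$ and all $b,r\ge1$, one has $\mathcal E(n,b,r)\le C\lambda^2\rho$.

*Proof:* See Appendix III.

### 2) The converse

The hard population encodes a long path, and every approximate equilibrium lies at its end. Each step of the path appears only as a weak bias in the distribution of the parameters.

Fix integers $\ell,T\ge3$. Consider binary strings $\sigma=(\sigma_i)_{i\le T+1}$ with $\sigma_i=0$ for $i\le2$. The *labels* of $\sigma$ are
$$
e_j(\sigma)=(j;\ \sigma_{j-\ell-1},\dots,\sigma_{j+1}),\qquad 0\le j\le T.
$$
Below, $e$ ranges over all labels of all such strings.

The next lemma turns the path into a vector field that depends *linearly* on its labels, so that averaging over a population can produce it. The geometry adapts the tube construction of [4] and the two-register encoding of [17].

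**Lemma 3.** Let $k\ge1$ and $q\ge5$ be integers with $(q-3)^k\ge\max\{2^\ell,T+1\}$ and $d\ge3k+1$. There are maps $g_0,\varphi_e:[0,q]^d\to\mathbb R^d$, and sets $\Lambda(Z)$ of at most eight labels for $Z\in[0,q]^d$, with the following properties.

(a) All the maps are $Cq$-Lipschitz, $\|g_0\|\le q$ and $\|\varphi_e\|\le2$. At each point, at most 16 of the $\varphi_e$ are nonzero.

(b) If $0\le a\le1/(2q)$ and all $|a_e|\le1/64$, then $Z+ag_0(Z)+\sum_ea_e\varphi_e(Z)\in[0,q]^d$.

(c) Put $g_\sigma=g_0+\sum_{j=0}^T\varphi_{e_j(\sigma)}$. If $\|g_\sigma(Z)\|\le1/40$ and $\|Z'-Z\|\le1/4$, then $e_T(\sigma)\in\Lambda(Z')$.

*Proof:* See Appendix IV.

**Proposition 2.** Let $m\ge2$, $d\ge64m$ and $L>1$. For all large $n$, all $1\le b\le n^{1/8}$ and all $r\ge1$, there is a game satisfying Assumption B, with $u=-|x-\mathrm{Br}(z,\alpha)|$, for which the following holds. For every $(b,r)$-protocol there is a parameter profile such that, with probability at least $1/2$,
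$$
\min\{\mathrm{res}(\hat z),\ \mathrm{gap}\}\ge c\,\lambda^{-3}\rho .
$$

*Proof:* See Appendix V.

The converse therefore also covers approximate Nash equilibria of the finite game, even though each agent may use its exact parameter when it acts. After rescaling by constants, the hard game satisfies Assumption A. Hence the exponent $1/4$ of $n$ in Theorem 1 cannot be replaced by a larger one valid for all $m$.

The scalar parameter of [1] has a simpler converse.

**Proposition 3.** If $m=1$, then $\mathcal E(n,b,r)\ge2^{-b}/(2\mathrm e\sqrt n)$ for all $d,L,n,b,r$.

*Proof:* See Appendix VI.

### 3) Comparison with contractive games

**Proposition 4.** Let $L<1$. For all large $n$, all $1\le b\le n^{1/8}$ and all $r\ge C\lambda$,
$$
\mathcal E(n,b,r)\le C\lambda\,2^{-b/m}n^{-1/2}.
$$

*Proof:* See Appendix VI.

For fixed $b$, $m\ge3$ and $d\ge64m$, crossing $L=1$ thus costs a power of $n$ in accuracy. It also raises the number of rounds from logarithmic to polynomial.

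## V. NUMERICAL VALUES OF THE EXPONENTS

For fixed $b$, Theorem 2 gives $\mathcal E=n^{-a+o(1)}$ with the following values of $a$. They are evaluated from the formula, not simulated.

| $m$ | $r=1$ | $r=n^{1/4}$ | $r\ge\sqrt n$ |
|---|---|---|---|
| 1 or 2 | 1/2 | 1/2 | 1/2 |
| 3 | 1/3 | 3/8 | 5/12 |
| 4 | 1/4 | 5/16 | 3/8 |
| 10 | 1/10 | 1/5 | 3/10 |
| limit $m\to\infty$ | 0 | 1/8 | 1/4 |

Interaction does not improve the exponent when agents have one or two private parameters. From three parameters on it does, and the gain grows with $m$.

## VI. CONCLUSIONS

The trade-off between population, bits, rounds and accuracy was determined, up to powers of $b+\log n$, for games with Lipschitz but non-contractive best responses, under the conditions of Theorem 2. A dimension-free one-bit guarantee was obtained for a wider class of utilities.

For $m\ge2$ the converse needs $d\ge64m$, and the optimal rate for smaller action dimensions is not determined here. The boundary case $L=1$ and the computational cost at the center are also not addressed.

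## APPENDIX I: PROOFS OF LEMMAS 1 AND 2

Two forms of Hoeffding's inequality [20] are used throughout.

- For independent uniform signs $\xi_i$, one has $\Pr\{|\sum a_i\xi_i|>t\}\le2\exp(-t^2/(2\sum a_i^2))$.
- The mean of $\nu$ samples with values in $[-1,1]$, drawn with or without replacement, deviates from its expectation by more than $t$ with probability at most $2\exp(-\nu t^2/2)$.

By a union bound, $M$ variables with tails $2\exp(-t^2/(2v))$ have expected maximal square at most $Cv\log(2M)$.

### A. Proof of Lemma 1

Condition on the auxiliary randomness. Let $U$ be the set of agents outside the first $t-1$ groups, and let $P_U$ be its empirical distribution. Given the past, $Y_t$ has mean $P_U\phi_t$ and variance at most $2/\nu\le Cs/n$.

Each earlier average takes at most $\nu+1$ values. So $\phi_t$ belongs to a family of at most $(\nu+1)^s$ functions that is fixed before the groups are drawn. Since $U$ is a uniformly random set of at least $n/2$ agents, the maximal inequality gives
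$$
\mathsf E(P_U\phi_t-P_n\phi_t)^2\le Cs\log n/n.
$$
Adding the two bounds proves the lemma. ∎

### B. Proof of Lemma 2

Let $Q_1$ be uniform on $\Theta$. In round $t$, write $f=f_{Q_t}$, draw a fresh standard Gaussian vector $G\in\mathbb R^d$, and poll
$$
\phi_t(\theta)=\exp\Big(\frac{|f(\theta)|^2-1}{2}\Big)\sin\langle G,f(\theta)\rangle\in[-1,1].
$$
This is a reweighted random Fourier feature [15]. The Gaussian characteristic function gives
$$
\mathsf E_G\,\phi_t(\theta)\phi_t(\theta')=\mathrm e^{-1}\sinh\langle f(\theta),f(\theta')\rangle .
$$
Every power of an inner product is a positive semidefinite kernel. Keeping only the linear term of $\sinh$ shows that $\Delta_t=(P-Q_t)\phi_t$ satisfies
$$
\mathsf E_G\,\Delta_t^2\ge\mathrm e^{-1}|(P-Q_t)f_{Q_t}|^2. \tag{1}
$$

Set $a_t=Y_t-Q_t\phi_t$ and $Q_{t+1}\propto Q_t\exp(a_t\phi_t)$. Hoeffding's lemma states that $\log Q_t\exp(a_t\phi_t)\le a_tQ_t\phi_t+a_t^2/2$. Therefore
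$$
\mathrm{KL}(P\|Q_{t+1})-\mathrm{KL}(P\|Q_t)\le-a_t\Delta_t+\frac{a_t^2}2=-\frac{\Delta_t^2}2+\frac{(Y_t-P\phi_t)^2}2 .
$$
Summing over $t$ and using $\mathrm{KL}(P\|Q_1)\le\log K$ gives
$$
\sum_{t=1}^s\Delta_t^2\le2\log K+\sum_{t=1}^s(Y_t-P\phi_t)^2.
$$
Choose $\hat Q$ uniformly from $Q_1,\dots,Q_s$. The claim follows from (1) and Lemma 1. ∎

## APPENDIX II: PROOF OF THEOREM 1

Let $s=\min\{r,\lceil\sqrt{mn}\,\rceil\}$. If $s>n/2$, then $m/n$ is bounded below by an absolute constant. The claim is then trivial, because best responding to any common point gives a gap of at most 4. So assume $s\le n/2$.

Round each $\alpha_i$ to a point $\theta_i$ of a grid $\Theta$ of $n^m$ points, with $\|\alpha_i-\theta_i\|\le1/n$. For a distribution $Q$ on $\Theta$, the correspondence
$$
z\mapsto\sum_\theta Q(\theta)\operatorname{conv}\arg\max_{x\in X}u(x,z,\theta)
$$
on $\operatorname{conv}X$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $z_Q$. Thus there are distributions on $\arg\max_xu(x,z_Q,\theta)$ whose means $f_Q(\theta)$ satisfy $Qf_Q=z_Q$. These choices can be made measurably in $Q$, since the set of solutions has a compact graph.

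Apply Lemma 2 and announce $\hat z=z_{\hat Q}$. Each agent $i$ independently draws its action from the distribution assigned to $\theta_i$. The mean action $\bar x$ satisfies
$$
\mathsf E|\bar x-\hat z|\le n^{-1/2}+\mathsf E|(P-\hat Q)f_{\hat Q}|\le C\sqrt{\log n}\,\Big(\frac ms+\frac sn\Big)^{1/2}.
$$
Each $x_i$ maximizes $u(\cdot,\hat z,\theta_i)$, and $|z_{i,n}-\bar x|\le2/n$. Assumption A gives $\mathrm{gap}\le2|\bar x-\hat z|+6/n$. Substituting $s$ completes the proof. ∎

## APPENDIX III: PROOF OF PROPOSITION 1

Set $R=\min\{r,\lfloor\sqrt n\rfloor\}$ and
$$
J_0=\Big\lfloor\frac{b-1}m\Big\rfloor,\qquad J=J_0+\Big\lfloor\frac{\log_2(n/R)}m\Big\rfloor,\qquad J'=J+\lceil\log_2n\rceil .
$$
For large $n$ one has $J>J_0$. Let $[\alpha]_j$ be the center of the dyadic cell of side $2^{-j}$ containing $\alpha$. Define
$$
\beta_j(z,\alpha)=\mathrm{Br}(z,[\alpha]_j),\qquad D_j=\beta_j-\beta_{j-1},\qquad f=\beta_{J'}-\beta_J .
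$$
Then $|D_j|\le2^{-j}$, $|f|\le2^{-J}$, and
$$
\Big|\mathrm{Br}-\beta_{J_0}-\sum_{j=J_0+1}^JD_j-f\Big|\le2^{-J}/n. \tag{2}
$$

*First round.* Draw disjoint random groups $U_j$, for $J_0<j\le J$, each of size $\nu=\lfloor n/(2(J-J_0))\rfloor$. Let $U$ contain the remaining agents, so that $|U|\ge n/2$. Draw independent uniform signs $\xi_i(a)$, indexed by agents $i$ and cell centers $a$.

Every agent sends $[\alpha_i]_{J_0}$, which takes at most $b-1$ bits. Each $i\in U_j$ also sends $\xi_i([\alpha_i]_j)$. The center forms
$$
\hat D_j(z)=\frac1\nu\sum_{i\in U_j}\xi_i([\alpha_i]_j)\sum_a\xi_i(a)D_j(z,a),
$$
where $a$ runs over the $S_j=2^{m(j-J_0)}\le n/R$ level-$j$ centers in the coarse cell of agent $i$.

The terms with $a=[\alpha_i]_j$ add up to the sample mean $P_{U_j}D_j(z,\cdot)$. Given the groups, the other terms carry independent uniform signs. Both forms of Hoeffding's inequality therefore apply to each coordinate of the error at a fixed $z$.

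The error is $4Ln$-Lipschitz in $z$. A net of $X$ with mesh $2^{-J}n^{-2}/(1+L)$ has at most $\exp(C\lambda)$ points. The maximal inequality on this net gives
$$
\mathsf E\sup_z|\hat D_j(z)-P_nD_j(z,\cdot)|\le C2^{-j}\sqrt{\lambda S_j/\nu}. \tag{3}
$$
The same argument gives
$$
\mathsf E\sup_z|(P_U-P_n)f(z,\cdot)|\le C2^{-J}\sqrt{\lambda/n}. \tag{4}
$$

*Remaining rounds.* Condition on the first round. The center knows the continuous map
$$
\hat F(z)=P_n\beta_{J_0}(z,\cdot)+\sum_j\hat D_j(z).
$$
Let $\Pi$ be the projection onto $X$. For a distribution $Q$ on the level-$J'$ centers, Brouwer's theorem provides a solution of
$$
z_Q=\Pi\big(\hat F(z_Q)+Qf(z_Q,\cdot)\big),
$$
which can again be chosen measurably.

If $R\ge2$, apply Lemma 2 to the population $U$, with $s=R-1$ and $f_Q=2^Jf(z_Q,\cdot)$. Since $\log K\le C\lambda$ and $R^2\le n$, the announcement $\hat z=z_{\hat Q}$ satisfies
$$
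\mathsf E|(P_U-\hat Q)f(\hat z,\cdot)|\le C2^{-J}\sqrt{\lambda/R}. \tag{5}
$$
If $R=1$, any $\hat Q$ satisfies (5). No agent has sent more than $b$ bits.

*Error.* Since $P_n\mathrm{Br}(\hat z,\cdot)\in X$ and $\Pi$ is nonexpansive,
$$
\mathrm{res}(\hat z)\le|P_n\mathrm{Br}(\hat z,\cdot)-\hat F(\hat z)-\hat Qf(\hat z,\cdot)|.
$$
There are at most $\log_2n$ levels, and $\nu\ge cn/\log n$. Hence (2)–(5) give
$$
\mathsf E\,\mathrm{res}(\hat z)\le C\lambda^2\Big(\max_j2^{-j}\sqrt{S_j/n}+2^{-J}R^{-1/2}\Big).
$$
Note that $2^{-J}\le C(R/(n2^b))^{1/m}$. For $m\ge2$, the maximum is attained at $j=J$ and is at most $2^{-J}R^{-1/2}\le C\rho$. For $m=1$, both terms are at most $C2^{-b}n^{-1/2}$. ∎

## APPENDIX IV: PROOF OF LEMMA 3

Write $Z=(v,y,w)\in[0,q]^k\times[0,q]^{2k}\times[0,q]$. Any further coordinates are ignored, and all fields are zero in those directions.

### A. A public clock and a hidden curve

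Let $\Gamma:[0,T]\to[2,q-2]^k$ be a self-avoiding lattice path with unit speed. It exists because $(q-3)^k\ge T+1$. Put $D(v)=\min_t\|v-\Gamma(t)\|$.

Let $\vartheta:\mathbb R\to\mathbb R$ equal the nearest integer within distance $1/4$ of an integer, and interpolate linearly elsewhere. Apply it coordinatewise. If $\|v-\Gamma(t')\|\le1/4$, then $\vartheta(v)$ lies on a unit edge of $\Gamma$ containing $\Gamma(t')$. So $\tau(v)=\Gamma^{-1}(\vartheta(v))$ is defined on $\{D\le1/4\}$, and
$$
\|v-\Gamma(t')\|\le\tfrac14\ \Longrightarrow\ |\tau(v)-t'|\le\tfrac12, \tag{6}
$$
with $\tau(v)=t'$ when $t'$ is an integer. Disjoint lattice edges are at $\ell_1$-distance at least one. Hence $|\tau(v)-\tau(v')|\le2\|v-v'\|_1$ whenever both are defined and $\|v-v'\|_1<1/2$.

Fix an injection $p:\{0,1\}^\ell\to\{2,\dots,q-2\}^k$ and put $p_j=p(\sigma_{j-\ell+1},\dots,\sigma_j)$. Define
$$
\gamma_\sigma(j)=\begin{cases}(p_j,p_{j-1}),&j\text{ even},\\(p_{j-1},p_j),&j\text{ odd},\end{cases}
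$$
and interpolate linearly on $[0,T]$. This curve has three properties.

- On $[j,j+1]$, one half of $\gamma_\sigma$, determined by the parity of $j$, stays at $p_j$.
- On $[j-1,j+1]$, the curve is determined by $e_j(\sigma)$.
- On $[0,2]$, it equals a point $\gamma^0$ that does not depend on $\sigma$.

### B. The field

Let $\psi(a)=\min\{1,\max\{0,2-a\}\}$, so that $\psi=1$ for $a\le1$ and $\psi=0$ for $a\ge2$. Let $\Pi_I$ denote clipping to an interval $I$. Where $D\le1/4$, put
$$
t=\tau(v),\qquad\Delta=\|y-\gamma_\sigma(t)\|,\qquad t^+=\Pi_{[0,T]}\big(t-1+2\psi(w)\psi(16\Delta)\big).
$$
Everywhere, put
$$
V=\psi(w-1)D+(1-\psi(w-1))\|v-\Gamma(0)\|-\tfrac1{16}.
$$
Define $g_\sigma=(g^v,g^y,g^w)$ by
$$
\begin{aligned}
g^v&=\psi(w-2)\psi(8D)\,(\Gamma(t^+)-v)+(1-\psi(w-2))(\Gamma(0)-v),\\
g^y&=\psi(8D)\big[\psi(8\Delta)(\gamma_\sigma(t)-y)+\psi(t)(\gamma^0-y)\big],\\
g^w&=\Pi_{[0,q]}(w+V)-w .
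\end{aligned}
$$
Terms with the factor $\psi(8D)$ are zero where $D\ge1/4$.

Let $g_0$ be given by the same formulas with $\psi(8\Delta)$ and $\psi(16\Delta)$ replaced by zero. It does not depend on $\sigma$. For $e=e_j(\sigma)$, set
$$
\varphi_e=\max\{0,1-|t-j|\}\,(g_\sigma-g_0),
$$
with $\varphi_e=0$ where $D\ge1/4$. This map depends only on $e$. The weights sum to one over $j$, so $g_\sigma=g_0+\sum_j\varphi_{e_j(\sigma)}$, as the lemma requires.

### C. Properties (a) and (b)

The curve $\gamma_\sigma$ is $Cq$-Lipschitz. It enters only through bounded $C$-Lipschitz functions of $y-\gamma_\sigma(t)$. All other factors of size up to $q$ multiply only locally $C$-Lipschitz cutoffs. The factor $\psi(8D)$ vanishes on the boundary of the tube $\{D\le1/4\}$. Hence all the maps are locally $Cq$-Lipschitz, and therefore $Cq$-Lipschitz on the cube.

Passing from $g_0$ to $g_\sigma$ changes $t^+$ by at most 2, changes $g^y$ by at most $1/4$, and leaves $g^w$ unchanged. Thus $\|\varphi_e\|\le2$.

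If $\varphi_{e_j(\sigma)}(Z)\ne0$, then $D<1/4$, $\Delta<1/4$ and $|t-j|<1$. At most two values of $j$ qualify. For each, $y$ determines $p_{j-1}$ or $p_j$, and hence $\ell$ of the $\ell+3$ bits of the label. So at most 16 labels qualify.

Each block of $g_0$ is a combination of displacements toward points of the cube, with nonnegative weights of sum at most one. Thus $\|g_0\|\le q$, and $Z+ag_0(Z)$ lies in the cube. The $\varphi_e$ affect only $v$ and $y$, and only where these are at distance more than one from the boundary. There, the total displacement in (b) is at most $1/2+16\cdot2/64=1$. This proves (a) and (b).

### D. Property (c)

Suppose $\|g_\sigma(Z)\|\le1/40$. If $w+V\in[0,q]$, then $|V|\le1/40$, and each of the following cases is impossible.

- If $w\ge3$, then $1/40<\|v-\Gamma(0)\|\le1/8$. So $t=t^+=0$ and $g^v=\Gamma(0)-v$, which is too large.
- If $2\le w\le3$, then $D\le V+1/16\le\|v-\Gamma(0)\|$. So $D\le1/8$ and $\|v-\Gamma(0)\|>1/40$. Now $g^v=\Gamma(t^+)-v$ with $t^+=\max\{t-1,0\}$. By (6), $t^+=0$, and $g^v$ is again too large.
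- If $w\le2$, then $1/40<D\le1/8$ and $\|g^v\|\ge D$.

If $w+V>q$, then $w\ge q-1/40\ge4$ and $V>0$. This gives $\|g^v\|=\|v-\Gamma(0)\|>1/16$, which is also impossible.

Therefore $w+V<0$, so $w\le1/40$ and $D<1/16$. In this region
$$
g^v=\Gamma(t^+)-v,\qquad g^y=(\psi(8\Delta)+\psi(t))(\gamma_\sigma(t)-y),
$$
and (6) gives $|t^+-t|\le1/2$.

If $\Delta>1/8$ and $t>1$, then $t^+=t-1$, a contradiction. So the coefficient in $g^y$ is at least one, and $\Delta\le1/40$. Then $t^+=\min\{t+1,T\}$, which forces $t\ge T-1/2$.

Consequently, the half of $y$ that $\gamma_\sigma$ holds fixed on $[T-1,T]$ is within $1/40$ of $p_{T-1}$. Rounding that half of $Z'$ to the lattice recovers $p_{T-1}$, and hence all but three bits of $e_T(\sigma)$. Let $\Lambda(Z')$ consist of the labels of index $T$ consistent with this rounding, and let it be empty if there are none. ∎

## APPENDIX V: PROOF OF PROPOSITION 2

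The argument combines a pointer chasing progress measure, as in [18], with a chi-square bound for short messages, in the spirit of [19]. All $o(1)$ terms are uniform in $b\le n^{1/8}$ and $r$.

Set $N=n2^b$, $\eta=10^{-4}$ and
$$
R=\min\{r,\lceil\sqrt{nb}\,\rceil\},\qquad\ell=5\lceil\log_2N\rceil,\qquad T=2\ell(R+1),
$$
$$
\delta=\frac1{20\ell\sqrt R},\qquad K=2\Big\lceil\frac{N\ell^3}R\Big\rceil,\qquad h=K^{-1/m},\qquad\varepsilon=\frac{h\delta}{64\sqrt d}.
$$
Then $R^2\le4N$ and $T+1\le5\ell R$, and for large $n$ there are at most $4^\ell$ labels. Since $R\le2\sqrt b\min\{r,\sqrt n\}$ and $m\ge2$,
$$
\varepsilon\ge c\,\ell^{-5/2}N^{-1/m}R^{1/m-1/2}\ge c\lambda^{-3}\rho .
$$
The restriction $b\le n^{1/8}$ gives $n\delta^2/\ell\ge cn^{1/16}\to\infty$.

### A. The populations

Choose a set $\Theta\subset[0,1]^m$ of $K$ points from a grid of spacing $h$, and let $\mu$ be uniform on $\Theta$. Split $\Theta$ into pairs. For each label $e$, define $\chi_e:\Theta\to\{\pm1\}$ by giving the two points of each pair opposite signs, uniformly and independently over pairs and labels. Then $\mu\chi_e=0$.

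Call $e$ *heavy* for $A\subset\Theta$ if
$$
|\mu(\mathbf 1_A\chi_e)|^2>8\ell\mu(A)/K.
$$
For fixed $A$ this has probability at most $2\exp(-4\ell)$, independently over $e$. The probability that some set has at least $K$ heavy labels is therefore at most $2^K(4^\ell\cdot2\exp(-4\ell))^K=o(1)$.

Write $e_j=e_j(\sigma)$ and $I_j=\{i:|i-j|\le\ell+2\}$, so that $|I_j|\le3\ell$. Define
$$
P_\sigma=\Big(1+\delta\sum_{i=0}^T\chi_{e_i}\Big)\mu,\qquad P_\sigma^j=\Big(1+\delta\sum_{i\notin I_j}\chi_{e_i}\Big)\mu .
$$
Call $\sigma$ *regular* if all these densities lie in $[3/4,5/4]$ and, for every label $e$,
$$
\big|\delta^{-1}P_\sigma\chi_e-\mathbf 1\{e\text{ is a label of }\sigma\}\big|\le\eta. \tag{7}
$$

Fix $\sigma$. The density condition fails with probability at most $2K(T+2)\exp(-5\ell/2)=o(1)$. The difference in (7) is $2/K$ times a sum of at most $(T+1)K/2$ independent signs. Since $K/(T+1)\ge\ell^2/10$, condition (7) fails for some $e$ with probability at most $2\cdot4^\ell\exp(-\eta^2\ell^2/40)=o(1)$.

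The signs can thus be fixed so that every set has fewer than $K$ heavy labels and a fraction $1-o(1)$ of the strings is regular.

Now draw $\sigma$ uniformly. If it is regular, draw the parameters independently from $P_\sigma$, and otherwise from $\mu$. Because $n\delta^2/\ell\to\infty$, with probability $1-o(1)$ the string is regular and
$$
|P_n\chi_e-P_\sigma\chi_e|\le\eta\delta\quad\text{for all }e. \tag{8}
$$

### B. The game

Let $k=21m$, and let $q$ be the least integer with $q\ge5$ and $(q-3)^k\ge2^\ell$. Lemma 3 applies for large $n$. Since $q\le CN^{5/(21m)}$ and $h\le CN^{-1/(2m)}$, one has $q^2h\to0$.

Extend each $\chi_e$ to a $(2/h)$-Lipschitz function from $[0,1]^m$ to $[-1,1]$, and define
$$
\mathrm{Br}(z,\alpha)=z+\varepsilon g_0(qz)+\frac\varepsilon\delta\sum_e\chi_e(\alpha)\varphi_e(qz).
$$
By Lemma 3(b), this map takes values in $X$ for large $n$. By Lemma 3(a), its Lipschitz constant in $z$ is at most $1+Cq^2h\le L$, and
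$$
|\mathrm{Br}(z,\alpha)-\mathrm{Br}(z,\alpha')|\le\min\{h,\|\alpha-\alpha'\|\}. \tag{9}
$$
So $u=-|x-\mathrm{Br}(z,\alpha)|$ satisfies Assumption B.

When (7) and (8) hold,
$$
\|P_n\mathrm{Br}(z,\cdot)-z-\varepsilon g_\sigma(qz)\|\le64\eta\varepsilon .
$$
Hence
$$
\mathrm{res}(z)\le\varepsilon/80\ \Longrightarrow\ \|g_\sigma(qz)\|\le1/40. \tag{10}
$$

### C. Success reveals the last label

Fix the seed, so that the protocol is deterministic. Assume (7) and (8). If $\mathrm{res}(\hat z)\le\varepsilon/100$, then $e_T\in\Lambda(q\hat z)$ by (10) and Lemma 3(c).

Suppose instead that $\mathrm{gap}\le\varepsilon/100$. By (9),
$$
|x_i-x_j|\le\frac\varepsilon{50}+\frac{L|x_i-x_j|}{n-1}+h,
$$
so $|x_i-x_j|\le2h$ for large $n$. The mean action $\bar x$ then satisfies $|\bar x-z_{i,n}|\le2h/n$. Since $n\delta\to\infty$,
$$
\mathrm{res}(\bar x)\le\varepsilon/100+2Lh/n\le\varepsilon/80 .
$$
Also $\|qx_1-q\bar x\|\le2qh\le1/4$. Hence $e_T\in\Lambda(qx_1)$.

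Given the transcript, $x_1$ takes at most $K$ values. In both cases, therefore, $e_T$ belongs to a set $H_{R+1}$ that is determined by the transcript and has at most $8(K+1)\le NK$ elements. It remains to show that
$$
\Pr\{\sigma\text{ is regular and }e_T\in H_{R+1}\}=o(1). \tag{11}
$$

### D. Stages

A *stage* consists of at most $R$ adaptively requested messages, followed by one simultaneous batch of any size. Every $(b,r)$-protocol can be arranged in $R$ stages. If $R=r$, take its rounds as the batches. Otherwise it has at most $nb\le R^2$ nonempty messages, which can be taken $R$ at a time with empty batches.

The *cell* of an agent is the set of points of $\Theta$ consistent with its replies so far. The profiles producing a given partial transcript form the product of the cells.

For $t\le R$, let $\pi_t$ be the transcript just before the batch of stage $t$. Given $\pi_t$, each agent has at most $2^b$ possible cells at the end of that stage. Let $H_t$ be the set of labels that are heavy for at least one of these cells. Then $H_t$ is determined by $\pi_t$, and $|H_t|\le NK$. Let $H_0=\emptyset$, and let $\pi_{R+1}$ be the whole transcript.

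For $1\le t\le R+1$ and $2\ell t\le j\le T$, let $B_{t,j}$ be the event that

- $\sigma$ is regular,
- $e_j\in H_t$, and
- $H_{t-1}$ contains no $e_i$ with $i\ge2\ell(t-1)$.

The event in (11) implies some $B_{t,j}$. To see this, take the least $t$ for which $H_t$ contains some $e_j$ with $j\ge2\ell t$.

### E. Change of measure

Fix $t$, $j$ and a regular $\sigma$. Put $P=P_\sigma$ and $P'=P_\sigma^j$, and use the same letters for the induced laws of transcripts.

Call a set *light* if no $e_i$ with $i\in I_j$ is heavy for it. Let $\mathcal A$ be the event that all cells are light at the end of stage $t-1$. Every $i\in I_j$ satisfies $i\ge2\ell(t-1)$, so $B_{t,j}$ implies $\mathcal A$. For $t=1$ this uses the fact that $\Theta$ is light. We claim that
$$
\sum_{\pi_t\in\mathcal A}\frac{P(\pi_t)^2}{P'(\pi_t)}\le2. \tag{12}
$$

*The adaptive messages of stage $t$.* Pointwise on $\Theta$, one has $|P/P'-1|\le4\ell\delta=1/(5\sqrt R)$. So the conditional probabilities of a reply under $P$ and $P'$ have a ratio within $1/(2\sqrt R)$ of one. Summing over one reply multiplies the left side of (12) by at most $1+1/(4R)$. These messages contribute a factor of at most $\mathrm e^{1/4}$.

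*The earlier stages.* Put $W(A)=P(A)^2/P'(A)$ for nonempty light sets $A$, and $W(A)=0$ otherwise. A nonempty light set satisfies
$$
\frac{(P(A)-P'(A))^2}{P'(A)}\le\frac43(3\ell\delta)^2\,\frac{8\ell}K\le\frac1{4N}.
$$
Also $P^2/P'=(P-P')^2/P'+2P-P'$, and $2P-P'$ is a probability measure by regularity. Hence every partition of $\Theta$ into at most $2^b$ sets satisfies
$$
\sum_AW(A)\le1+\frac1{4n}. \tag{13}
$$

Let $W^*(A,a)$ be the maximum of $\sum W(A')$ over partitions of $A$ into at most $2^a$ sets $A'$. Then $W^*(A,a)\ge W(A)$. If a message of $a'\le a$ bits splits $A$ into sets $A'$, then
$$
\sum_{A'}W^*(A',a-a')\le W^*(A,a).
$$

Attach to each node of the protocol tree the value $\prod_iW^*(A_i,a_i)$, where $A_i$ is the cell of agent $i$ and $a_i$ is its remaining budget. The value of a node is at least the sum of the values of its children. Summing over the transcripts of the first $t-1$ stages and using (13) gives
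$$
\sum\prod_iW(A_i)\le W^*(\Theta,b)^n\le\mathrm e^{1/4}.
$$
A transcript has probability $\prod_iP(A_i)$ under $P$, and likewise under $P'$. Together with the previous factor, this proves (12).

By (12) and the Cauchy–Schwarz inequality,
$$
\Pr\{B_{t,j}\mid\sigma\}\le\big(2P'\{e_j\in H_t\}\big)^{1/2}.
$$
The label $e_j$ contains $\ell+3$ uniform bits, and none of them appears in a label $e_i$ with $i\notin I_j$. So $e_j$ is independent of $P'$. Average over all $\sigma$ for which $P'$ is a probability measure, a condition that does not involve these bits. Jensen's inequality gives
$$
\Pr\{B_{t,j}\}\le\big(2NK\,2^{-\ell-3}\big)^{1/2}\le C\ell^{3/2}N^{-3/2}.
$$
There are at most $(R+1)(T+1)\le C\ell N$ pairs $(t,j)$. This proves (11).

Thus, for every seed, both the residual and the gap exceed $\varepsilon/100$ with probability $1-o(1)$ over the random profile. Averaging over the seed and then fixing a profile proves the proposition. ∎

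## APPENDIX VI: PROOFS OF PROPOSITIONS 3 AND 4

### A. Proof of Proposition 3

Take $\mathrm{Br}(z,\alpha)=(\alpha,0,\dots,0)$, draw the parameters independently and uniformly from $[0,1]$, and fix the seed. Given the transcript, the $\alpha_i$ are independent and uniform on their cells. Let $v_i$ be the Lebesgue measure of the cell of agent $i$, and let $S=\sum_i\alpha_i$.

The entropy power inequality [21] shows that the conditional differential entropy $\mathsf h(S)$ satisfies $\exp(2\mathsf h(S))\ge\sum_iv_i^2$. The maximum entropy property of the Laplace law gives $\exp(\mathsf h(S))\le2\mathrm e\,\mathsf E|S-a|$ for every constant $a$. Hence the conditional expected residual is at least
$$
\frac{(\sum_iv_i^2)^{1/2}}{2\mathrm e\,n}\ge\frac{\sum_iv_i}{2\mathrm e\,n^{3/2}} .
$$
When the other parameters are fixed, the possible final cells of agent $i$ partition $[0,1]$ into at most $2^b$ sets. The expectation of $v_i$ is the sum of their squared measures, which is at least $2^{-b}$. The claim follows. ∎

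### B. Proof of Proposition 4

Use the notation of Appendix III. In the first round every agent sends $[\alpha_i]_{J_0}$, so the center knows $P_n\beta_{J_0}$.

Given an iterate $z_t$, the center polls the $d$ coordinates of $2^{J_0}(\mathrm{Br}-\beta_{J_0})(z_t,\cdot)$. This yields an estimate of $P_n\mathrm{Br}(z_t,\cdot)$, and $z_{t+1}$ is its projection onto $X$. Running $\lceil C\lambda\rceil$ iterations takes $s=O(\lambda)\le n/2$ polls.

Let $z^\star$ be the unique fixed point of $z\mapsto P_n\mathrm{Br}(z,\cdot)$. By Lemma 1,
$$
\mathsf E|z_{t+1}-z^\star|\le L\,\mathsf E|z_t-z^\star|+C\lambda2^{-J_0}n^{-1/2}.
$$
Since $L<1$, the last iterate is within $C\lambda2^{-b/m}n^{-1/2}$ of $z^\star$ in expectation. Its residual is at most twice its distance from $z^\star$. ∎
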